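# Multi-Robot Search for a Diffusing Target in Subexponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Multi-robot Efficient Search Path Planning (MESPP), in which $K$ searchers on a graph of $n$ cells try to reach the cell occupied by a target with a known Markov motion model. Hollinger, Singh, Djugash, and Kehagias guarantee half of the best reward available within a planning depth $d$, in time exponential in $d$. We give deterministic algorithms whose exponent is governed instead by a parameter $\Lambda\le d+1$ that measures how slowly the target disperses. One attains a $1-\epsilon$ fraction of that reward in time $\exp\tilde O(K\Lambda)$. The other attains $1-1/e-\epsilon$, for any team size, in time $\exp\tilde O(\Lambda)$. Here $\tilde O$ hides powers of $\log(nKd)$ and $1/\epsilon$. For a target that walks at random on a connected graph of bounded degree, from any initial distribution, $\Lambda$ can be replaced by $\sqrt d$. On square grids it can be replaced by $1$, so the second algorithm is quasi-polynomial. Under the Exponential Time Hypothesis, the exponent $K\sqrt d$ of the first algorithm cannot be lowered by any fixed power, and no such speedup is possible for stationary targets.

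## 1 Introduction

A team of robots looking for a person lost in a building must anticipate where that person will wander. Hollinger et al. (2009) formalized this task as the MESPP problem. In their algorithm, the searchers take turns enumerating all paths of depth $d$, and each keeps the path that adds the most reward. Their main result (Theorem 3), with the capture reward scaled to one, is

$$F(A_1\cup\dots\cup A_K)\ \ge\ \tfrac12\left(\mathrm{OPT}-\gamma^{d+1}\right), \tag{1}$$

where $\gamma$ is the discount factor. The algorithm evaluates $O(Kb^d)$ paths, where $b$ is the branching factor.

Later work on submodular maximization improves either the factor or the running time. The factor rises to $1-1/e$ if one still enumerates all paths. The time falls to a polynomial if one accepts a factor of order $1/\log d$. These methods treat the reward as an arbitrary submodular function.

This paper uses the motion model to improve both quantities at once. If the target disperses, then one inspection says little about another inspection made much later. The long-range effect of a path segment can therefore be recovered from a small sample of its nodes, and few segments need to be retained.

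Our bounds hold for every Markov target, but they save time only when the target disperses. The main example is the *uniform random walk* described by Hollinger et al., in which staying put and moving to each neighbor are equally likely. Table 1 gives the comparison. Each listed factor can be substituted for $\frac12$ in Equation 1.

**Table 1:** Guarantees for the uniform random walk with an arbitrary initial distribution. Polynomial factors are omitted.

| Method | Factor | Time, connected graph of bounded degree | Time, square grid |
|---|---|---|---|
| Sequential allocation (Hollinger et al., 2009) | $1/2$ | $b^d$ | $b^d$ |
| Joint enumeration | $1$ | $b^{Kd}$ | $b^{Kd}$ |
| Calinescu et al. (2011), on enumerated paths | $1-1/e$ | $b^{O(d)}$ | $b^{O(d)}$ |
| Belgi and Nutov (2026), with sequential allocation | $\Omega(1/\log d)$ | polynomial | polynomial |
| **This paper, explicit coordination** | $1-\epsilon$ | $\exp\tilde O(K\sqrt d)$ | $\exp\tilde O(K)$ |
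| **This paper, implicit coordination** | $1-1/e-\epsilon$ | $\exp\tilde O(\sqrt d)$ | $\exp\tilde O(1)$ |

The savings are asymptotic: they begin once $d$ exceeds a fixed power of $\log(nK)/\epsilon$. Like Equation 1, our guarantees concern search without ranging measurements.

Section 2 reviews earlier work. Sections 3 and 4 define the problem and the dispersion parameter. Section 5 reduces team planning to the choice of a single route, and Section 6 solves that problem and proves the main theorem. Section 7 gives the consequences for diffusing targets and the lower bound. Section 8 concludes.

## 2 Related Work

Search for a Markov target along a constrained path is a classical problem. Eagle (1984) solved it exactly as a partially observable Markov decision process, and Trummel and Weisinger (1986) proved it NP-hard. Asfora et al. (2020) gave integer programs for MESPP. Kehagias et al. (2014) proposed a pruned tree search for an invisible random walker. None of these methods is known to reach a constant factor in subexponential time.

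The analysis behind Equation 1 builds on Singh et al. (2007). Choosing one path per searcher is a partition matroid constraint, so the factor $1-1/e$ follows from Calinescu et al. (2011). The TabularGreedy algorithm approaches the same factor (Golovin et al., 2014). Our implicit coordination method is TabularGreedy run on a small sample space that fools combinatorial rectangles, a notion studied by Even et al. (1998). The additional work lies in preserving dispersion after conditioning on the teammates' paths.

Planning for one searcher is a case of submodular orienteering. Chekuri and Pál (2005) obtained a logarithmic ratio in quasi-polynomial time. After progress by Rohwedder and Zenklusen (2026) and Rohwedder (2026), Belgi and Nutov (2026) obtained it in polynomial time, building on Hajiaghayi and Yun (2026).

Standard tools also give a weaker subexponential result. Guessing a searcher's position every $\sqrt d$ steps leaves a partition matroid problem, and hence the factor $1-1/e$ for one searcher. As a subroutine for a large team, this yields about $1-e^{-(1-1/e)}<0.47$. We know of no earlier subexponential method that reaches $1-\epsilon$ for one searcher, or $1/2$ for arbitrary teams, against a random walk.

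Our planner draws on several established ideas. Writing a hitting probability as a capacity is classical potential theory (Kemeny et al., 1976). Sampling is used to compress mixed strategies (Althöfer, 1994) and to solve dense optimization problems (Arora et al., 1999; Fotakis et al., 2016). We choose sampling rates by sensitivity, as in Langberg and Schulman (2010). Recursing on half of an interval while passing on an approximate load resembles the unsplittable flow scheme of Bansal et al. (2006). Our contribution is to show that dispersion bounds the number of distinguishable loads, and that pruning them costs only a small *relative* loss of reward.

## 3 Problem Setup

Let $G=(N,E)$ be an undirected graph with $n\ge2$ cells, and let $b$ be its maximum degree plus one. Each searcher starts at a given cell, and at each step it stays or crosses an edge. The target is a Markov chain $X_t$ with known initial distribution and transition matrix $D$.

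A *node* is a pair $x=(v,t)$ of a cell and a time, and we write $t_x=t$. A path is identified with its set of nodes. For $\gamma\in(0,1]$, the reward of a set $A$ of nodes is

$$F(A)=\mathbb E\,\gamma^{\tau},\qquad \tau=\min\{t:(X_t,t)\in A\},$$

with reward zero if no capture occurs. Let $\mathrm{OPT}_d$ be the largest reward of $K$ paths on the times $0,\dots,d$, where $d\ge1$. The optimum for any longer horizon satisfies $\mathrm{OPT}\le\mathrm{OPT}_d+\gamma^{d+1}$.

Give the target an independent lifetime that is at least $t$ with probability $\gamma^t$. Let $Y$ be the set of nodes it occupies while alive, up to time $d$. This process is still Markov, and for every set $A$ of nodes with times at most $d$,

$$F(A)=P(Y\cap A\ne\emptyset).$$

Throughout, $0<\epsilon\le\frac12$ and $L=\log_2(nKd/\epsilon)$. The notation $\tilde O$ hides powers of $L/\epsilon$. Running times count arithmetic operations. For rational input, the numbers involved have length polynomial in the input length, $d$, and $1/\epsilon$.

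We will also need to plan against a target conditioned on evading other searchers. The following definition covers both situations.

**Definition.** An *event system* is a finite set $\mathcal X$ of *sites*. Each site $x$ has a time $t_x\in\{0,\dots,d\}$ and an event $\mathcal E_x$ of probability $p_x>0$, subject to two conditions.

1. Events with the same time are disjoint.
2. Conditional on $\mathcal E_x$, the family of earlier events is independent of the family of later events.

Set $H(x,y)=P(\mathcal E_y\mid\mathcal E_x)$ if $t_y\ge t_x$, and $H(x,y)=0$ otherwise. For $A\subseteq\mathcal X$, let $\mathrm{val}(A)=P(\bigcup_{x\in A}\mathcal E_x)$.

**Theorem 1** (classical). *For every $A\subseteq\mathcal X$,*

$$\mathrm{val}(A)=\max\{\,p\cdot w:\ w\ge0\text{ is supported on }A,\ \ (Hw)(x)\le1\text{ for all }x\in A\,\}.$$

The Appendix recalls the proof. We call $p\cdot w$ the *profit* of $w$ and $Hw$ its *load*.

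## 4 Environment and Target Modeling

### 4.1 Dispersion

Define

$$\delta(t)=\gamma^t\max_{u,v}D^t(u,v),\qquad \Lambda=\sum_{t=0}^d\delta(t).$$

Each entry of $D^{t+1}$ is an average of entries of $D^t$, so $\delta$ is nonincreasing. Also $1\le\Lambda\le d+1$. Once a searcher has met the target, $\Lambda$ bounds the expected number of their meetings, whatever path the searcher follows.

### 4.2 Diffusing Targets

Fix constants $a\in(0,1]$ and $\nu\in[1,2]$. An instance is *$(a,\nu)$-diffusive* if the following hold.

1. $D(u,v)\ge a$ whenever $u=v$ or $uv\in E$.
2. $D$ has a stationary distribution $\pi$ with $\min\pi\ge a\max\pi$.
3. Every nonempty set $U$ of at most $n/2$ cells has at least $a|U|^{1-1/\nu}$ edges leaving it.

The chain need not be reversible, and its initial distribution is unrestricted. The uniform random walk satisfies the first two conditions with $a=1/b$, since $\pi(v)$ is proportional to $\deg(v)+1$. The third holds with $\nu=1$ on every connected graph, and with $\nu=2$ on square grids (Bollobás and Leader, 1991).

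**Lemma 1.** *On an $(a,\nu)$-diffusive instance, either an explicit polynomial-time strategy earns reward at least $1-\epsilon$ by time $d$, or*

$$\Lambda=O\!\left(d^{1-\nu/2}L^2/\epsilon\right).$$

*The implied constant depends only on $a$.*

The proof appears in the Appendix.

## 5 Coordination Methods

Both coordination methods rely on one subproblem.

**Definition.** A *route problem* with parameters $(m,\sigma,S)$, where $m,\sigma\ge1$, consists of an event system and a directed graph with layers $0,\dots,d$. The event system satisfies

$$H(x,y)\le\sigma\,\delta(t_y-t_x)\qquad\text{whenever }t_y>t_x. \tag{2}$$

Each layer has at most $S$ *states*, and each state in layer $t$ *observes* at most $m$ sites of time $t$. A *route* is a directed path with one state in each layer. Its value is $\mathrm{val}(A)$, where $A$ is the set of sites it observes. The goal is to find a route of maximum value.

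In both uses below, $p$ and $H$ are computable in polynomial time by multiplying transition matrices with forbidden nodes removed.

### 5.1 Explicit Coordination

Take as sites the nodes $x$ with $P(x\in Y)>0$, and let $\mathcal E_x=\{x\in Y\}$. Take as states the joint positions of the team, with only the starting position in layer zero. Arcs are the legal joint moves, and a state observes the sites its searchers occupy. Then MESPP to depth $d$ is exactly a route problem with parameters $(K,1,n^K)$.

### 5.2 Implicit Coordination

To remove the factor $K$ from the exponent, we let each searcher plan only for itself, against a short list of possible team plans. Let $R=\lceil6/\epsilon\rceil$.

A *coloring* is a vector $c\in[R]^K$. It *misses* a set $U\subseteq[K]\times[R]$ if no pair $(k,c_k)$ lies in $U$. Given a list of colorings, $\hat P$ denotes the fraction of the list having a stated property.

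**Lemma 2.** *In time $\exp O(RL^2)$ one can construct colorings $c^1,\dots,c^M$, with $M=O(R^5L^2)$, such that for every pair $(k,r)$ and every $U$ not containing it,*

$$0<\hat P(c_k=r)\le\frac2R,\qquad \hat P(c_k=r,\ c\text{ misses }U)\ \ge\ \frac1R\left(\hat P(c\text{ misses }U)-\frac2R\right). \tag{3}$$

**Proof.** Let $s=\lceil R\ln R\rceil$. Consider the properties "$c$ misses $U$" and "$c_k=r$ and $c$ misses $U$" for $|U|\le s$. There are at most $(KR+1)^{s+1}$ of them. Draw $M=O(R^4s\log(KR))$ independent uniform colorings. By Hoeffding's inequality and a union bound, with probability at least $1/2$ every empirical frequency is within $1/R^2$ of the true probability.

Each property is a product of conditions on single coordinates. The method of conditional probabilities (Raghavan, 1988) therefore finds such a list in time polynomial in $M$ and the number of properties.

Taking $U=\emptyset$ gives the first claim. Let $U_i=\{r':(i,r')\in U\}$. For a uniform coloring and $(k,r)\notin U$,

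$$P(c_k=r,\ c\text{ misses }U)=\frac1R\prod_{i\ne k}\left(1-\frac{|U_i|}R\right)\ge\frac1R\,P(c\text{ misses }U).$$

Passing to empirical frequencies loses at most $1/R^2+1/R^3$, which proves the second claim when $|U|\le s$. If $|U|>s$, any subset of size $s$ shows that $\hat P(c\text{ misses }U)\le e^{-s/R}+1/R^2\le2/R$. The claim is then trivial. ■

Conditioning the target on avoiding a set of nodes $V$ can destroy dispersion. To prevent this, call a node $x$ *open for $V$* if $P(x\in Y)>0$ and

$$P(Y\text{ avoids }V\text{ at all times}\ge t_x\mid x\in Y)\ \ge\ 1/R.$$

Given sets $V^j$ indexed by a nonempty $J\subseteq[M]$, define the *response problem* of searcher $k$ as follows. Let $\mathbf j$ be uniform on $J$ and independent of $Y$. For each $j\in J$ and each $x$ open for $V^j$, form the event

$$\mathcal E_{x,j}=\{\mathbf j=j,\ x\in Y,\ Y\cap V^j=\emptyset\}.$$

The sites are the pairs $(x,j)$ for which this event has positive probability, and $(x,j)$ has time $t_x$. The routes are the paths of searcher $k$. At node $x$, the searcher observes all sites $(x,j)$.

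This is a route problem with parameters $(M,R,n)$. Indeed, events with the same time are disjoint. Given $x\in Y$, avoiding $V^j$ imposes one condition on the past and another on the future, so the two remain independent. Finally, the condition on the future has probability at least $1/R$. It therefore raises the probability of any future event by a factor of at most $R$, which gives Equation 2.

**Algorithm 1** Sequential allocation over a list of team plans

```
Input: MESPP instance; colorings c^1,…,c^M from Lemma 2
V^j ← ∅ for j = 1,…,M
for rounds r = 1,…,R do
    for searchers k = 1,…,K do
        J ← { j : c^j_k = r }
        A(k,r) ← a (1 − 1/R)-approximate route for the response
                 problem of searcher k against the sets V^j, j ∈ J
        V^j ← V^j ∪ A(k,r) for all j ∈ J
    end for
end for
Choose j maximizing F(V^j)
Return A(k, c^j_k) for all searchers k
```

**Lemma 3.** *Algorithm 1 returns paths of reward at least $(1-1/e-\epsilon)\,\mathrm{OPT}_d$.*

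**Proof.** Let $O_1,\dots,O_K$ be optimal paths, and assign each node of their union to one searcher that visits it. Let $B_x$ be the event that $Y$ first meets this union at $x$. Let $B_k$ be the union of the events $B_x$ over nodes assigned to $k$. The $B_k$ are disjoint, and their probabilities sum to $\mathrm{OPT}_d$.

Let $q(Y)$ be the current fraction of indices $j\in[M]$ with $Y\cap V^j=\emptyset$, and let

$$\Psi=\frac1M\sum_{j}F(V^j)=\mathbb E[1-q(Y)].$$

Write $q_r$ and $\Psi_r$ for their values at the end of round $r$.

Consider step $(k,r)$, before the update. If $x$ is not open for $V^j$, the Markov property gives $P(B_x,\ Y\cap V^j=\emptyset)\le P(B_x)/R$. Hence the value of $O_k$ in the response problem is at least

$$\frac1{|J|}\sum_{j\in J}\left[P(B_k,\ Y\cap V^j=\emptyset)-\frac{P(B_k)}R\right].$$

The step increases $\Psi$ by at least $|J|/M$ times the value of the chosen route.

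For fixed $Y$, let $U$ be the set of pairs $(k',r')$ already processed whose paths meet $Y$. Then $(k,r)\notin U$, and $Y\cap V^j=\emptyset$ exactly when $c^j$ misses $U$. Apply Equation 3 for each $Y$, and use $|J|/M\le2/R$ and $q\ge q_r$. The step increases $\Psi$ by at least

$$\alpha\,\mathbb E\big[\mathbf 1_{B_k}\,(q_r(Y)-4/R)\big],\qquad \alpha=\frac1R\left(1-\frac1R\right).$$

Summing over $k$ and using $\sum_k\mathbb E[\mathbf 1_{B_k}(1-q_r)]\le\Psi_r$ gives

$$\Psi_r-\Psi_{r-1}\ \ge\ \alpha\big[(1-4/R)\,\mathrm{OPT}_d-\Psi_r\big].$$

Since $\Psi_0=0$, it follows that $\Psi_R\ge(1-(1+\alpha)^{-R})(1-4/R)\,\mathrm{OPT}_d$. Now $R\ln(1+\alpha)\ge R\alpha(1-\alpha)\ge1-2/R$, so $(1+\alpha)^{-R}\le1/e+2/R$. Thus $\Psi_R\ge(1-1/e-6/R)\,\mathrm{OPT}_d$, and the best $V^j$ has reward at least $\Psi_R$. ■

## 6 Proposed Algorithm

This section solves the route problem within a factor $1-\epsilon$. If $\mathcal X$ is empty, every route is optimal, so assume it is not. Set

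$$h=\lceil\log_2(d+1)\rceil,\qquad \xi=\frac\epsilon3,\qquad \eta=\frac{\xi}{2h},\qquad Q=\left\lceil\frac{d+1}\xi\right\rceil,\qquad \ell=\log_2\frac{2d|\mathcal X|}\epsilon .$$

Note that $(1+\eta)^h\le1+\xi$.

### 6.1 Pruned Path Enumeration

A *plan* on a time interval $I$ is a path through the layers in $I$, together with a weight $w_y\in\{0,1/Q,\dots,1\}$ for each site it observes. All other weights are zero. For a site $x$ earlier than $I$, define

$$\omega_I(x)=\frac1\Lambda\sum_{t\in I}\delta(t-t_x).$$

This quantity is additive over disjoint intervals and never exceeds one. The *padded load* of a plan on $I$ is the function

$$\lambda=Hw+\omega_I$$

on the sites earlier than $I$. The padding gives each interval a share of the total error allowed at $x$.

One plan *dominates* another on the same interval if they have the same first and last states, its profit is at least as large, and its padded load is everywhere at most $1+\eta$ times as large.

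Algorithm 2 fixes the later half of an interval first. Its argument $\phi$ is the load of the weights already fixed at times after $I$. The planner calls Enumerate$(\{0,\dots,d\},0)$ and outputs the route of the most profitable plan returned.

**Algorithm 2** Enumerate$(I,\phi)$

```
if I contains a single time then
    Return all plans on I with w_x + φ(x) ≤ 1 + 2ξ at every observed site x
end if
Split I as evenly as possible into an earlier part I1 and a later part I2
List ← ∅
for all plans P2, with weights w2, in Enumerate(I2, φ) do
    for all plans P1 in Enumerate(I1, φ + H w2) do
        if an arc joins P1 to P2, add their concatenation to List
    end for
end for
Scan List in order of nonincreasing profit, keeping a plan
    only if no plan already kept dominates it
Return the kept plans
```

**Lemma 4.** *The planner outputs a route whose value is at least $1-\epsilon$ times the optimum.*

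**Proof.** Every plan returned by Enumerate$(I,\phi)$ satisfies $Hw+\phi\le1+2\xi$ at the sites it observes. This follows by induction, because weights in $I_1$ put no load on sites in $I_2$. By Theorem 1, the output route has value at least its plan's profit divided by $1+2\xi$.

Now let an optimal route observe the set $A^*$. Round the maximizing weights of Theorem 1 down to multiples of $1/Q$, and call the result $w^*$. These weights lie in $[0,1]$, and $Hw^*\le1$ on $A^*$. Events with the same time are disjoint, so $\sum_{y\in A^*}p_y\le(d+1)\,\mathrm{val}(A^*)$. Therefore

$$p\cdot w^*\ge(1-\xi)\,\mathrm{val}(A^*).$$

Let $P_I^*$ be the restriction of this plan to $I$, with weights $w_I^*$ and padded load $\lambda_I^*$. Let $I^+$ be the possibly empty interval of times after $I$, up to $d$.

*Claim.* Let $I$ have height $i\le h$ in the tree of intervals. Suppose that

$$\phi\ \le\ (1+\xi)\,Hw^*_{I^+}+\xi\,\omega_{I^+}\qquad\text{at all sites of time at most }\max I. \tag{4}$$

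Then Enumerate$(I,\phi)$ returns a plan with the same first and last states as $P^*_I$, at least its profit, and padded load at most $(1+\eta)^i\lambda_I^*$.

If $I$ contains a single time, each site $x$ observed by $P^*_I$ satisfies

$$w^*_x+\phi(x)\le(1+\xi)(Hw^*)(x)+\xi\le1+2\xi.$$

Thus $P^*_I$ itself is returned.

Otherwise, Equation 4 holds for $(I_2,\phi)$, and induction provides a plan $P_2$. Its padded load is at most $(1+\xi)\lambda^*_{I_2}$. This says that

$$Hw_2\le(1+\xi)Hw^*_{I_2}+\xi\,\omega_{I_2}$$

at sites earlier than $I_2$. Adding this to Equation 4 verifies the hypothesis for $(I_1,\phi+Hw_2)$, and induction provides a plan $P_1$.

The first and last states of $P_1$ and $P_2$ agree with the optimal route, so their concatenation enters the list. Profits and padded loads add. The concatenation therefore has at least the profit of $P^*_I$ and padded load at most $(1+\eta)^{i-1}\lambda_I^*$. It is either kept or dominated by a kept plan, which proves the claim.

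Equation 4 holds for the initial call. The output therefore has value at least $\frac{1-\xi}{1+2\xi}\,\mathrm{val}(A^*)\ge(1-\epsilon)\,\mathrm{val}(A^*)$. ■

### 6.2 Running Time

The next lemma is where dispersion enters. Sampling is used only in its proof, and the planner itself is deterministic.

**Lemma 5.** *Every call to Enumerate returns at most $S^2\exp O(m\sigma\Lambda\ell^5/\epsilon^2)$ plans.*

**Proof.** A single time admits at most $S(Q+1)^m$ plans, which is within the bound.

For a longer interval $I$, fix a plan with weights $w$ and padded load $\lambda$. Let

$$\beta=27\,\sigma\Lambda\,\eta^{-2}\ln(8|\mathcal X|),\qquad \theta_i=\min(1,\beta/i).$$

Independently retain each positively weighted site in the $i$-th layer of $I$ with probability $\theta_i$, for $i=1,\dots,|I|$. Set $\tilde w_y=w_y/\theta_i$ for retained sites and $\tilde w_y=0$ otherwise. Then $\mathbb E\tilde w=w$.

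Fix a site $x$ earlier than $I$. If $y$ lies in the $i$-th layer, Equation 2 and the monotonicity of $\delta$ give

$$H(x,y)\le\sigma\,\delta(t_y-t_x)\le\frac\sigma i\sum_{t\in I}\delta(t-t_x)\le\frac{\sigma\Lambda\,\lambda(x)}i.$$

The terms of $(H\tilde w)(x)$ with $\theta_i=1$ are deterministic. The others are independent, lie in $[0,\sigma\Lambda\lambda(x)/\beta]$, and have total mean at most $\lambda(x)$. Bernstein's inequality yields

$$P\left(|(H\tilde w)(x)-(Hw)(x)|>\frac\eta3\lambda(x)\right)\le2\exp\left(-\frac{\eta^2\beta}{27\sigma\Lambda}\right)=\frac1{4|\mathcal X|}.$$

The expected number of retained sites is at most $m\beta(1+\ln(d+1))$. By Markov's inequality and a union bound, some outcome retains at most $s=\lceil2m\beta(1+\ln(d+1))\rceil$ sites and satisfies

$$(1-\eta/3)\,\lambda\ \le\ H\tilde w+\omega_I\ \le\ (1+\eta/3)\,\lambda$$

at every site earlier than $I$. Fix one such outcome, and call its set of retained pairs $(y,w_y)$ the *sketch* of the plan. A sketch determines $\tilde w$, and there are at most $(1+|\mathcal X|Q)^s$ sketches.

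Two plans with the same sketch have padded loads within a factor $\frac{1+\eta/3}{1-\eta/3}\le1+\eta$ of each other. If they also share their first and last states, the scan cannot keep both. Since $s=O(m\sigma\Lambda\ell^4/\epsilon^2)$ and $\log(1+|\mathcal X|Q)=O(\ell)$, the bound follows. ■

**Theorem 2.** *A route problem with parameters $(m,\sigma,S)$ can be solved within a factor $1-\epsilon$ in deterministic time*

$$\exp O\!\left(m\sigma\Lambda\ell^6/\epsilon^2+\ell\log S\right).$$

**Proof.** Let $Z$ be the bound of Lemma 5. Each call makes at most $Z+1$ recursive calls, and its remaining work is polynomial in $Z$, $d$, and $|\mathcal X|$. The recursion has depth $h=O(\ell)$. Lemma 4 gives the factor. ■

Combining this planner with the two coordination methods gives the main result.

**Theorem 3.** *For every MESPP instance with a Markov target and every depth $d$, there are deterministic algorithms with the following guarantees.*

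*(a) Explicit coordination runs in time $\exp O(K\Lambda L^6/\epsilon^2)$ and achieves*

$$F(A_1\cup\dots\cup A_K)\ \ge\ (1-\epsilon)\,\mathrm{OPT}_d\ \ge\ (1-\epsilon)\left(\mathrm{OPT}-\gamma^{d+1}\right).$$

*(b) Implicit coordination runs in time $\exp O(\Lambda L^8/\epsilon^8)$ and achieves*

$$F(A_1\cup\dots\cup A_K)\ \ge\ \left(1-\tfrac1e-\epsilon\right)\mathrm{OPT}_d\ \ge\ \left(1-\tfrac1e-\epsilon\right)\left(\mathrm{OPT}-\gamma^{d+1}\right).$$

**Proof.** For (a), apply Theorem 2 to the route problem of Section 5.1. Its parameters are $(K,1,n^K)$, and it has at most $n(d+1)$ sites, so $\ell=O(L)$.

For (b), run Algorithm 1, using Theorem 2 with accuracy $1/R$ for each of the $KR$ response problems. Each has parameters $(M,R,n)$ and at most $Mn(d+1)$ sites, so again $\ell=O(L)$. Each therefore takes time $\exp O(MR^3\Lambda L^6)=\exp O(\Lambda R^8L^8)$. This absorbs both the factor $KR$ and the cost of Lemma 2. Lemma 3 gives the reward. ■

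## 7 Results

### 7.1 Diffusing Targets

**Corollary 1.** *For fixed $a$ and $\nu$, on $(a,\nu)$-diffusive instances, one can attain*

- *reward $(1-\epsilon)\,\mathrm{OPT}_d$ in time $\exp\tilde O(Kd^{1-\nu/2})$, and*
- *reward $(1-1/e-\epsilon)\,\mathrm{OPT}_d$ in time $\exp\tilde O(d^{1-\nu/2})$.*

**Proof.** Evaluate the strategy of Lemma 1. If its reward is at least $1-\epsilon$, return it, since $\mathrm{OPT}_d\le1$. Otherwise $\Lambda=\tilde O(d^{1-\nu/2})$, and Theorem 3 applies. ■

The cases $\nu=1$ and $\nu=2$ give the last two rows of Table 1. In particular, search by a fixed number of robots for a uniform random walk on a square grid has a quasi-polynomial-time approximation scheme. Taking $d$ equal to the mission length removes the additive term of Equation 1.

### 7.2 A Matching Lower Bound

The Exponential Time Hypothesis (ETH) implies that 3SAT with $s$ clauses cannot be decided in time $2^{o(s)}$ (Impagliazzo et al., 2001). Dinur (2007) reduces such a formula to a constant-gap instance of MAX 3SAT of size $s\,(\log s)^{O(1)}$. Papadimitriou and Yannakakis (1991, 1993) give linear-size L-reductions from MAX 3SAT, through its bounded-occurrence version, to the traveling salesman problem with distances one and two. We use the following consequence.

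> Under ETH there is a constant $c\in(0,1)$ with this property. For no $\zeta>0$ can a deterministic algorithm, given $m$ cities with distances in $\{1,2\}$ and optimal tour length $W$, find a tour of length at most $W+cm$ in time $\exp O(m^{1-\zeta})$.

**Theorem 4.** *Assume ETH. There is an $\epsilon_0>0$ such that, for every $\zeta\in(0,1)$, no deterministic algorithm attains $(1-\epsilon_0)\,\mathrm{OPT}_d$ in time*

$$n^{O(1)}\exp O\!\left((K\sqrt d)^{1-\zeta}\right)$$

*for the uniform random walk on connected graphs of maximum degree three, with $\gamma<1$ part of the input. This holds already for $K=1$, and for $K=\Theta(d^\kappa)$ with any fixed $\kappa>0$. For a stationary target and $K=1$, time $n^{O(1)}\exp O(d^{1-\zeta})$ is likewise impossible.*

**Proof.** Let $z=\lceil13/c\rceil$ and $\epsilon_0=1/z$. Take an instance with $m$ cities, where $m$ is large. We may assume $W$ is known, since we can try every value in $[m,2m]$ and keep the shortest tour found. For $\kappa\ge0$, set

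$$K=\left\lceil m^{\frac{2\kappa}{1+2\kappa}}\right\rceil,\quad \rho=\left\lceil\frac{9z^3m}K\right\rceil,\quad \Gamma=3z^2\rho,\quad d=\left\lfloor\frac{\Gamma(W+2m/z)}K\right\rfloor,\quad \gamma=1-\frac1{zd}.$$

For large $m$ we have $6K\le m/z$ and $\rho\ge\lceil\log_2m\rceil$. Also $K\sqrt d=\Theta(m)$ and $K=\Theta(d^\kappa)$.

*Construction.* Represent each city by a complete binary tree of depth $\lceil\log_2m\rceil$, and attach a dead-end path of $\rho$ edges to its root. For each pair of cities at distance $g\in\{1,2\}$, join a leaf of one tree to a leaf of the other by a path of $g\Gamma$ edges. Use each leaf at most once. The graph has maximum degree three and $O(m^3)$ cells. All searchers start at one root. The target starts at the tip of a uniformly random dead end.

Until the target reaches a root, its expected squared distance from the tip grows by at most one per step. By optional stopping and $d\le3\Gamma m/K$,

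$$P(\text{the target reaches a root by time }d)\le d/\rho^2\le1/z. \tag{5}$$

*The optimum is large.* Follow an optimal tour, making $z$ round trips through the dead end at each city. A *leg* consists of these trips and the move to the next root. A leg of metric length $g$ takes at most $\Gamma(g+1/z)\le3\Gamma$ steps.

Divide the legs into $K$ consecutive groups according to their starting times. Including the initial move to its group, each searcher needs at most $\Gamma(W+m/z)/K+6\Gamma$ steps. It therefore finishes by time $d$.

Consider an inward pass that begins with the target uncaptured inside that dead end. The gap between searcher and target shrinks by at most two per step, so at some moment it equals one or two. The next step is a capture if the target stays put (gap one) or moves toward the searcher (gap two). Either has probability at least $1/3$.

Thus the target remains in the dead end and survives all passes with probability at most $(2/3)^z\le1/z$. With Equation 5 and $\gamma^d\ge1-1/z$, this gives $\mathrm{OPT}_d\ge1-3/z$.

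*Good paths give a short tour.* A $(1-\epsilon_0)$-approximation has reward at least $1-4/z$. A target in the dead end of an unvisited root can be captured only after reaching that root. By Equation 5, the searchers therefore miss at most $5m/z$ roots.

The trees entered by one searcher form a walk on the cities of length at most $d/\Gamma$. Join these $K$ walks and the missing cities cyclically, at cost at most two per connection, and shortcut repeated cities. The resulting tour has length at most

$$W+2m/z+2K+10m/z\ \le\ W+cm.$$

Since $K\sqrt d=\Theta(m)$, the stated running time would contradict ETH.

For a stationary target, use $K=1$ and $\rho=\lceil\log_2m\rceil$. The target never reaches a root and is captured on the first pass. The same argument applies, now with $d=O(m\log m)$. ■

On the random-walk instances above, $L=O(\log m)$, so Corollary 1 takes time $\exp\big((K\sqrt d)^{1+o(1)}\big)$ for fixed $\epsilon$. The upper and lower bounds therefore agree in both team size and depth.

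## 8 Conclusions

This paper has bounded the cost of near-optimal search planning by the rate at which the target disperses. For the uniform random walk on connected graphs of bounded degree, the factor $1/2$ of sequential allocation rises to $1-1/e-\epsilon$ for any team, and the exponent of the running time falls from $d$ to $\tilde O(\sqrt d)$. A fixed team attains $1-\epsilon$ within the same bound, which is essentially optimal under ETH. On square grids, both results take quasi-polynomial time.

The bounds give no saving when $\Lambda$ is of order $d$, and Theorem 4 shows that this is unavoidable for the factor $1-\epsilon$ under ETH. The hidden powers of $L/\epsilon$ are large, and the algorithms have not been tested experimentally. We have not shown that $1-1/e$ is the best factor for large teams pursuing a diffusing target. It also remains open whether square grids admit a polynomial-time scheme, and whether similar guarantees hold against policies that use ranging measurements.

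## References

- Althöfer, I. (1994). On Sparse Approximations to Randomized Strategies and Convex Combinations. *Linear Algebra and its Applications*, 199.
- Arora, S., Karger, D., and Karpinski, M. (1999). Polynomial Time Approximation Schemes for Dense Instances of NP-Hard Problems. *Journal of Computer and System Sciences*, 58(1).
- Asfora, B., Banfi, J., and Campbell, M. (2020). Mixed-Integer Linear Programming Models for Multi-Robot Non-Adversarial Search. *IEEE Robotics and Automation Letters*, 5(4).
- Bansal, N., Chakrabarti, A., Epstein, A., and Schieber, B. (2006). A Quasi-PTAS for Unsplittable Flow on Line Graphs. In *Proc. STOC*.
- Belgi, A. and Nutov, Z. (2026). Group Steiner Tree and Directed Submodular Orienteering. arXiv:2612.31745.
- Bollobás, B. and Leader, I. (1991). Edge-Isoperimetric Inequalities in the Grid. *Combinatorica*, 11(4).
- Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. (2011). Maximizing a Monotone Submodular Function Subject to a Matroid Constraint. *SIAM Journal on Computing*, 40(6).
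- Chekuri, C. and Pál, M. (2005). A Recursive Greedy Algorithm for Walks in Directed Graphs. In *Proc. FOCS*.
- Dinur, I. (2007). The PCP Theorem by Gap Amplification. *Journal of the ACM*, 54(3).
- Eagle, J. (1984). The Optimal Search for a Moving Target When the Search Path Is Constrained. *Operations Research*, 32(5).
- Even, G., Goldreich, O., Luby, M., Nisan, N., and Veličković, B. (1998). Efficient Approximation of Product Distributions. *Random Structures and Algorithms*, 13(1).
- Fotakis, D., Lampis, M., and Paschos, V. (2016). Sub-exponential Approximation Schemes for CSPs: From Dense to Almost Sparse. In *Proc. STACS*.
- Goel, S., Montenegro, R., and Tetali, P. (2006). Mixing Time Bounds via the Spectral Profile. *Electronic Journal of Probability*, 11.
- Golovin, D., Krause, A., and Streeter, M. (2014). Online Submodular Maximization under a Matroid Constraint with Application to Learning Assignments. arXiv:1407.1082.
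- Hajiaghayi, M. and Yun, C. (2026). Tight Approximation Bounds for Group Steiner Tree and Directed Steiner Tree. arXiv:2612.22610.
- Hollinger, G., Singh, S., Djugash, J., and Kehagias, A. (2009). Efficient Multi-Robot Search for a Moving Target. *International Journal of Robotics Research*, 28(2).
- Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences*, 63(4).
- Kehagias, A., Mitsche, D., and Prałat, P. (2014). The Role of Visibility in Pursuit/Evasion Games. arXiv:1402.6136.
- Kemeny, J., Snell, J., and Knapp, A. (1976). *Denumerable Markov Chains*. Springer, second edition.
- Langberg, M. and Schulman, L. (2010). Universal ε-Approximators for Integrals. In *Proc. SODA*.
- Papadimitriou, C. and Yannakakis, M. (1991). Optimization, Approximation, and Complexity Classes. *Journal of Computer and System Sciences*, 43(3).
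- Papadimitriou, C. and Yannakakis, M. (1993). The Traveling Salesman Problem with Distances One and Two. *Mathematics of Operations Research*, 18(1).
- Raghavan, P. (1988). Probabilistic Construction of Deterministic Algorithms: Approximating Packing Integer Programs. *Journal of Computer and System Sciences*, 37(2).
- Rohwedder, L. (2026). Approximating Submodular Orienteering via Rooted Subgraph Decomposition. arXiv:2611.03212.
- Rohwedder, L. and Zenklusen, R. (2026). Strong and Compact Policies for Submodular Markov Decision Processes via LP-Based Submodular Orienteering. arXiv:2609.15539.
- Singh, A., Krause, A., Guestrin, C., Kaiser, W., and Batalin, M. (2007). Efficient Planning of Informative Paths for Multiple Robots. In *Proc. IJCAI*.
- Trummel, K. and Weisinger, J. (1986). The Complexity of the Optimal Searcher Path Problem. *Operations Research*, 34(2).

## Appendix: Proof of Theorem 1

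For $x\in A$, let $f_x$ be the probability that $\mathcal E_x$ is the earliest event of $A$ to occur. Then $\sum_{x\in A}f_x=\mathrm{val}(A)$. Conditional independence gives $p_y=\sum_{x\in A}f_xH(x,y)$ for $y\in A$. Every feasible $w$ therefore satisfies

$$p\cdot w=\sum_{x\in A}f_x\,(Hw)(x)\le\mathrm{val}(A).$$

For equality, let $w_y=P(\text{no later event of }A\text{ occurs}\mid\mathcal E_y)$ for $y\in A$. For $x,y\in A$, the product $H(x,y)w_y$ is the probability, given $\mathcal E_x$, that $\mathcal E_y$ is the last event of $A$ to occur. Summing over $y$ gives $(Hw)(x)=1$. ■

## Appendix: Proof of Lemma 1

All implied constants depend only on $a$.

**Decay of transition probabilities.** We first show that

$$\max_{u,v}D^t(u,v)=O\!\left(t^{-\nu/2}+1/n\right)\qquad(t\ge1). \tag{6}$$

This is a standard isoperimetric argument (see Goel et al., 2006).

Rescale $\pi$ so that $1\le\pi\le1/a$, and let $D^*(u,v)=\pi(v)D(v,u)/\pi(u)$. Both $D$ and $D^*$ are stochastic, preserve $\pi$, and have entries at least $a^2$ on the diagonal and on edges. All degrees are at most $1/a$.

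Let $T$ be either matrix, fix a cell $v$, and put

$$f_t(u)=\frac{T^t(u,v)}{\pi(v)},\qquad \psi_t=\sum_u\pi(u)f_t(u)^2.$$

Then $f_{t+1}=Tf_t$ and $\sum_u\pi(u)f_t(u)=1$. Moreover,

$$\psi_t-\psi_{t+1}=\frac12\sum_{u,x,y}\pi(u)T(u,x)T(u,y)\big(f_t(x)-f_t(y)\big)^2\ \ge\ a^4\sum_{xy\in E}\big(f_t(x)-f_t(y)\big)^2.$$

Suppose $\psi_t\ge8/n$, and let $g=\max(f_t-\psi_t/4,\,0)$. The support of $g$ has at most $4/\psi_t\le n/2$ cells. Since $g^2\ge f_t^2-\psi_tf_t/2$, we also have $\sum_u g(u)^2\ge a\psi_t/2$. Apply condition 3 of Section 4.2 to the level sets of $g^2$, and then the Cauchy–Schwarz inequality:

$$a\left(\frac{\psi_t}4\right)^{1/\nu}\sum_u g(u)^2\ \le\ \sum_{xy\in E}|g(x)^2-g(y)^2|\ \le\ \left(\sum_{xy\in E}(g(x)-g(y))^2\right)^{1/2}\left(\frac2a\sum_u g(u)^2\right)^{1/2}.$$

Differences of $g$ are no larger than those of $f_t$. Hence $\psi_t-\psi_{t+1}\ge c_0\psi_t^{1+2/\nu}$, where $c_0=a^8/64$. By convexity, $\psi_{t+1}^{-2/\nu}\ge\psi_t^{-2/\nu}+c_0$. Since $\psi_t$ is nonincreasing,

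$$\psi_t\le\max\left(8/n,\ (c_0t)^{-\nu/2}\right).$$

Finally,

$$\frac{D^{2t}(u,v)}{\pi(v)}=\sum_x\pi(x)\,\frac{(D^*)^t(x,u)}{\pi(u)}\,\frac{D^t(x,v)}{\pi(v)}.$$

Cauchy–Schwarz gives Equation 6 at even times, and monotonicity extends it to odd times.

Writing $\bar d=\sum_{t=0}^d\gamma^t$, we obtain

$$\Lambda=O\!\left(d^{1-\nu/2}L+\bar d/n\right). \tag{7}$$

**The explicit strategy.** Let $t_0=\lceil n^{2/\nu}\rceil\ge n$, and divide time into phases of $2t_0$ steps. We use one searcher and regard the chain $X_t$ as continuing after capture. At the start of a phase, condition on no earlier capture. Choose the cell $v$ with the largest expected number of target visits during the second half of the phase. This expectation is at least $t_0/n$. The graph is connected, so the searcher can reach $v$ in the first half and then wait there.

Given at least one visit in the second half, the Markov property and Equation 6 bound the expected number of such visits by

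$$\sum_{t<t_0}\max_{u,v}D^t(u,v)=O\big((t_0/n)\log n\big).$$

Each phase therefore captures the target with conditional probability $\Omega(1/\log n)$. After some $d_0=O(t_0L^2)$ steps, the undiscounted capture probability is at least $1-\epsilon/2$.

If $\bar d\ge2d_0/\epsilon$, then $d\ge d_0$. Also $1-\gamma\le1/\bar d$, so $\gamma^{d_0}\ge1-\epsilon/2$. The strategy then earns at least $1-\epsilon$ by time $d$.

Otherwise $\bar d^{\,\nu/2}=O(nL^2/\epsilon)$. Since $\bar d\le2d$, this gives $\bar d/n=O(d^{1-\nu/2}L^2/\epsilon)$, and Equation 7 completes the proof. ■
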